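# Dumbbells and Cyclic Polytopes in the Collapse of Elongated Clusters under the Self-Updating Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-updating process, with the truncated proximity $\exp(-d/\lambda)$ and Euclidean distance $d$, shrinks every cluster to a point. We ask what the cluster looks like on the way. Say that a cluster flattens if the ratio of its width to its diameter tends to zero. For almost every data set in $R^p$, a flattening cluster of $n\ge2$ subjects divides once more: after rescaling, $k$ subjects gather at one point and $n-k$ at another. We find the exact asymptotics of every gap. If $2\le p<n$ and $n$ does not divide $pk$, the convex hull of the cluster is eventually a cyclic polytope with all subjects as vertices. Flattening is automatic on the line. In higher dimensions we prove it for sufficiently elongated isolated clusters, and for generic well-separated groups when $\lambda$ is small. Whether almost every cluster flattens remains open.

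KEY WORDS: clustering, blurring mean-shift, selection equation, total positivity.

## 1. Introduction

Many clustering methods move the data points until similar ones coincide. In the self-updating process (SUP) of Chen and Shiu (2007), a form of blurring mean-shift (Cheng, 1995), each subject repeatedly moves to a weighted average of its neighbors. Chen and Shiu study convergence through the shrinking convex hulls of the subjects, and a key step of their argument concerns which subjects sit at the vertices. The hull of a single cluster ends as a point. What shape does it have while it shrinks, and which subjects are its vertices?

Two kinds of earlier results bear on this question. The first concerns convergence and its speed. Chen (2015) treats convergence for general decreasing proximities, and Yamasaki and Tanaka (2024) give convergence guarantees and upper bounds on the rate for finite data. The closest work on shape is by Carreira-Perpiñán (2006): under Gaussian weights a Gaussian population stays Gaussian, and each principal axis shrinks cubically. The proximity of Chen and Shiu has a corner at distance zero, and we will see that it behaves very differently.

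The second kind concerns averaging with fixed weights. For example, almost every plane polygon becomes convex under repeated midpoint averaging (Berlekamp et al., 1965). That process is linear and can be diagonalized, whereas the weights of SUP depend on the current positions.

In this paper we answer the question for clusters that flatten, outside a null set of data. Such a cluster collapses quadratically as a dumbbell with $k$ and $n-k$ subjects at its ends. Relative to the main gap, the other gaps decay geometrically with ratios
$$\frac1k,\ \frac2k,\ \dots,\ \frac{k-1}k\qquad\text{and}\qquad\frac{n-k-1}{n-k},\ \dots,\ \frac1{n-k}$$
(Theorem 2). Although the rescaled hull tends to a segment, it is eventually a cyclic polytope when $2\le p<n$ and $n\nmid pk$. For $p\ge3$, every subject becomes a vertex whatever $k$ is (Theorem 3). Theorem 1 gives conditions for flattening, including one that is uniform in sample size and dimension.

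The main observation is that the gaps asymptotically obey the selection equation of population genetics, with the covariance of a Brownian bridge as fitness matrix. We borrow the increase of mean fitness from that theory (Kingman, 1961; Losert and Akin, 1983), and we use the known link between positive minors and cyclic polytopes (Sturmfels, 1988).

Section 2 analyzes one step of the algorithm, and Section 3 gives two examples. Section 4 treats flattening. Section 5 finds the limit shape, Section 6 applies it to the convex hull, and Section 7 states what remains open.

## 2. Algorithm

Subjects $X_1^{(0)},\dots,X_N^{(0)}\in R^p$ are updated by
$$X_i^{(t+1)}=\frac{\sum_j f(X_i^{(t)},X_j^{(t)})X_j^{(t)}}{\sum_j f(X_i^{(t)},X_j^{(t)})},\qquad f(u,v)=e^{-|u-v|/\lambda}\,1\{|u-v|\le r\}.\tag{1}$$
Every subject converges (Chen, 2015, Theorem 1; see also Lorenz, 2005). A *cluster* is the set of all subjects with a given limit. It is *isolated from time $t_0$* if, from then on, its diameter is at most $r$ and all other subjects are farther than $r$ from its members.

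**Lemma 1.** *Every cluster is isolated from some time on. The preimage of a Lebesgue null set under one step of (1) is null.*

*Proof.* Take a linear functional with different values at different limits. Suppose some clusters have outside neighbors infinitely often, and choose the one with the largest value. At late times its outside neighbors belong to clusters of smaller value, and each has weight at least $e^{-r/\lambda}/N$. So one of its members moves by at least a fixed amount infinitely often, which is impossible.

For each of the finitely many neighbor graphs, the formula for one step defines a map $F$ that is analytic on all configurations of distinct points. Its derivative at $aX$ tends to the identity as $a\to\infty$. Hence $\det DF$ is not identically zero on any component, and $F$ is a local diffeomorphism off a null set. □

In particular, for almost all data no two subjects ever coincide. To show that an eventual behavior is exceptional, it now suffices to consider an isolated cluster at a late time.

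From here on $X=(X_1,\dots,X_n)$ is an isolated cluster of positive diameter, and the proofs take $\lambda=1$. A prime denotes the next step. Constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. Put
$$d_{ij}=|X_i-X_j|,\qquad \|z\|=\max_{i,j}|z_i-z_j|,\qquad \delta=\|X\|,\qquad \Delta z_l=z_{l+1}-z_l.$$
Given a unit vector $e$, write $X_i=x_ie+Y_i$ with $Y_i\perp e$.

**Definition 1.** *The aspect ratio of $X$ is $\alpha=\min_e\|Y\|/\delta$, and its relative variance is $\Phi=\sum_i|X_i-\bar X|^2/(n\delta^2)$. The cluster flattens if $\alpha_t\to0$.*

Note that $\Phi\ge1/(2n)$. Let $\pi(u)$ be the probability vector proportional to $(e^{-|u-X_l|})_l$. Then $X'=PX$, where $P$ has rows $\pi(X_i)$.

**Lemma 2.** *Let $u_\tau=X_j+\tau(X_i-X_j)$, and let $\psi_l(\tau)$ be the cosine of the angle between $X_l-u_\tau$ and $X_i-X_j$. For scalar or vector valued $z$,*
$$(Pz)_i-(Pz)_j=d_{ij}\int_0^1\mathrm{Cov}_{\pi(u_\tau)}(\psi(\tau),z)\,d\tau.\tag{2}$$
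*If $\tilde P$ belongs to a second configuration $\tilde X$, then*
$$|(Pz)_i-(Pz)_j|\le d_{ij}\|z\|,\quad \|(P-\tilde P)z\|\le2\|X-\tilde X\|\,\|z\|,\quad \delta'\le(1-e^{-\delta})\delta.\tag{3}$$

*Proof.* When log-weights move in a direction $w$, the weighted mean of $z$ has derivative $\mathrm{Cov}(w,z)$, of size at most $\max_l|w_l|\,\|z\|$. Moving $u$ along the segment gives (2) and the first bound. Interpolating linearly between the two distance matrices gives the second. The third holds because all entries of $P$ are at least $e^{-\delta}/n$. □

Let $1_{>m}$ be the indicator of $\{m+1,\dots,n\}$. Then $\Delta(Pz)=M\Delta z$, where $M_{lm}=\Delta(P1_{>m})_l$. With uniform weights, define the positive definite matrix
$$B_{lm}=\mathrm{Cov}(1_{>l},1_{>m})=\frac{\min(l,m)}n-\frac{lm}{n^2},\qquad 1\le l,m<n.$$

Consider points $x_1\le\dots\le x_n$ on a line, with gaps $g=\Delta x$. Between $x_l$ and $x_{l+1}$ we have $\psi=2\cdot1_{>l}-1$, and all weights lie in $[e^{-\delta}/n,e^\delta/n]$. So (2) gives
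$$2e^{-2\delta}g_lB_{lm}\le M_{lm}\le2e^{2\delta}g_lB_{lm}.\tag{4}$$
The relative gaps $q=g/\delta$ satisfy $\Phi=q^TBq$. Up to factors between $e^{-4\delta}$ and $e^{4\delta}$, they are updated by the *selection map*
$$\hat q_l=q_l\,(Bq)_l/\Phi(q).$$
Since $\Phi$ is convex,
$$\Phi(\hat q)-\Phi(q)\ge2(\hat q-q)^TBq=\frac2{\Phi(q)}\sum_lq_l\big((Bq)_l-\Phi(q)\big)^2.\tag{5}$$

## 3. Examples

**Example 1.** For three points on a line, the selection map sends the gap ratio $y=g_2/g_1$ to $y(1+2y)/(2+y)$. Equal spacing is an unstable fixed point. If $y<1$, the ratio tends to zero and is asymptotically halved at each step. The cluster ends as one subject facing two.

**Example 2.** An equilateral triangle stays equilateral by symmetry. Thus not every cluster flattens. We next give conditions under which it does.

## 4. Flattening

**Lemma 3.** *For all $\phi,R>0$ there is $\varepsilon_0(\phi,R)>0$ with the following property. If initially $\delta\le R$, $\Phi\ge\phi$ and $\alpha\le\varepsilon_0$, then for some fixed unit vector $e$,*
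$$\|Y^{(t)}\|\le C\theta^t\delta_t,\qquad \delta_{t+1}\ge c\,\delta_t^2.\tag{6}$$

*Proof.* Put $\kappa=\exp(-8Re^R)$. We first study a block of $T$ steps, assuming only $\delta\le R$, $\Phi\ge\kappa\phi/2$ and $\alpha$ small. Constants depend only on $\phi$ and $R$, except that $C_T$ also depends on $T$.

Choose $e$ with $\|Y\|=\alpha\delta$. Let $x_\circ^{(t)}$ be the process on the line started from $x$, numbered increasingly, with diameters $\delta^\circ_t$ and matrices $P^\circ_t$. By (3), $\sum_t\delta_t^\circ\le Re^R$. By (4) and (5), step $t$ multiplies its $\Phi$ by at least $e^{-8\delta_t^\circ}$. Hence $\Phi(x_\circ^{(t)})\ge c$, and (4) gives $\delta^\circ_{t+1}\ge c(\delta^\circ_t)^2$.

Let $Y_\circ^{(t)}=P^\circ_{t-1}\cdots P^\circ_0Y$. For $t\ge1$ consider the slopes $\Delta Y_{\circ,l}^{(t)}/\Delta x_{\circ,l}^{(t)}$, omitting zero gaps, where the numerator also vanishes. With $b_l=B_{ll}$,
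$$b_lb_m\le B_{lm}\le\min(b_l,b_m),\qquad \sum_mb_mq_m\ge\Phi(q).$$
At $t=1$ the numerator is at most $Cg_lb_l\alpha\delta$ in size by (2), and the denominator is at least $cg_lb_l\delta$ by (4). So the slopes are $O(\alpha)$.

Each later step averages the slopes with weights $M_{lm}g_m/g_l'\ge cb_mq_m$. These lower bounds do not depend on $l$ and have sum at least $c$. The diameter of the set of slopes therefore shrinks by a factor $1-c$ per step. Thus, for some $a\perp e$ with $|a|\le C\alpha$,
$$\|Y_\circ^{(T)}-x_\circ^{(T)}a\|\le C(1-c)^T\alpha\,\delta_T^\circ.$$

Induction with (3) and $\delta^\circ_{t+1}\ge c(\delta^\circ_t)^2$ gives, for $t\le T$,
$$\|X^{(t)}-x_\circ^{(t)}e\|\le C_T\alpha\,\delta_t^\circ,\qquad \|Y^{(t)}-Y_\circ^{(t)}\|\le C_T\alpha^2\delta_t^\circ.\tag{7}$$
Comparing $X^{(T)}$ with the collinear configuration $x^{(T)}(e+a)$, we obtain
$$\alpha_T\le C(1-c)^T\alpha+C_T\alpha^2\le\alpha/2,$$
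once $T$ is fixed large and $\alpha$ is small. Also, by (7),
$$\Phi(X^{(T)})\ge\exp\Big(-8\sum_{t<T}\delta^\circ_t\Big)\Phi(X)-C_T\alpha.$$

Now repeat this block by block. The comparison diameter at overall time $t$ is at most $R(1-e^{-R})^t$. So at the start of every block $\Phi\ge\kappa\phi-2C_T\varepsilon_0\ge\kappa\phi/2$, and the induction continues. By (7), the axes of consecutive blocks differ by $O(C_T\alpha)$ up to sign. They converge geometrically, and (6) follows. □

A cluster need not start out elongated. When $\lambda$ is small it forms by successive mergers of closest pairs, and the last merger makes it elongated. A related picture appears for attention dynamics in Geshkovski et al. (2024).

**Lemma 4.** *For almost every configuration $Z$, the process without truncation started at $\Lambda Z$ flattens for all sufficiently large $\Lambda$.*

*Proof.* Starting from singletons located at the $Z_i$, repeatedly merge the two closest groups. If they have sizes $m_a,m_b$ and locations $z_a,z_b$, locate their union at
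$$(m_a^2z_a+m_b^2z_b)/(m_a^2+m_b^2).$$
Outside finitely many proper algebraic sets of $Z$, the distances at each stage are positive and distinct.

We claim that for each stage with at least two groups there is a time at which every group has diameter $o(1)$ and lies within $o(\Lambda)$ of $\Lambda$ times its location. This is true at the first stage. Assume it for a stage whose closest groups are $a,b$. Let $W=\bar X_b-\bar X_a$, let $d=|W|$, and let $\eta$ be the largest group diameter. For some fixed $\mu>0$, all other distances between centroids initially exceed $d+2\mu\Lambda$.

Fix a large $L=L(n)$. Follow the process while $d\ge L$ and the other distances exceed $d+\mu\Lambda$. By (2), $\eta'\le C\eta(\eta+de^{-d})\le\eta/2$. By (1), the centroids of $a$ and $b$ move by
$$\frac{m_b}{m_a}e^{-d}W+O(\mathcal E)\quad\text{and}\quad-\frac{m_a}{m_b}e^{-d}W+O(\mathcal E),\qquad \mathcal E=\eta+de^{-2d}+\Lambda e^{-d-\mu\Lambda},$$
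and the other centroids move by $O(\mathcal E)$. In particular $d'\le d-de^{-d}+C\eta$. So the phase is finite, and the sum of $de^{-d}$ over it is $O(\Lambda)$. The part of that sum after $d$ first falls below $\sqrt\Lambda$ is $O(\sqrt\Lambda)$. Hence $\sum\mathcal E=o(\Lambda)$.

Up to $o(\Lambda)$, therefore, $m_a^2\bar X_a+m_b^2\bar X_b$ and the other centroids stay fixed, while $W$ shrinks along its original direction. Each of the two centroids moves by at most the decrease of $d$ plus $o(\Lambda)$. So the separation condition persists, and the phase ends with $L-1\le d<L$.

If there are more than two groups, wait $\lceil\log\Lambda\rceil$ further steps. Outside influences are exponentially small in $\Lambda$, so (3) brings the diameter of the union down to $o(1)$. This proves the claim for the next stage. If there are only two groups, then $\delta\le L+1$ and $\alpha=o(1)$, and Lemma 3 applies. □

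Recalling that $\Phi\ge1/(2n)$ and restoring $\lambda$, we have proved the following.

**Theorem 1.** *A cluster whose diameter never vanishes flattens in each of these cases.*

1. *$\liminf\alpha_t=0$. This always holds when $p=1$.*
2. *It is isolated from a time at which $\delta\le R\lambda$, $\Phi\ge\phi$ and $\alpha\le\varepsilon_0(\phi,R)$. The threshold depends on neither $n$ nor $p$.*
3. *The data consist of groups of diameter at most $r$ whose convex hulls are more than $r$ apart, the data lie outside a null set, and $\lambda$ is below a threshold depending on the data.*

*Every flattening cluster satisfies (6) for all large $t$.*

## 5. Convergence of the Shape

A flat cluster could still contain very close subjects lying side by side across its axis. We first show that this is exceptional. Put $\beta=1/(128n^2)$.

**Lemma 5.** *Let $x,w\in R^n$ and $u\in R$, and let $\pi$ be a probability vector with all $\pi_l\ge1/(2n)$. Suppose that*

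1. *$|w_l|\le1+\beta$ for all $l$;*
2. *$w_l\,\mathrm{sgn}(x_l-u)\ge1-\beta$ whenever $|x_l-u|>\beta\|x\|$;*
3. *there are $i,j$ with $w_i\ge0\ge w_j$, $x_i\ge u-\beta\|x\|$ and $x_j\le u+\beta\|x\|$.*

*Then $\mathrm{Cov}_\pi(w,x)\ge\|x\|/(32n^2)$.*

*Proof.* The covariance equals $\sum_{l<m}\pi_l\pi_m(w_l-w_m)(x_l-x_m)$. Let $x_l\ge x_m$. If $x_l>u+\beta\|x\|$ or $x_m<u-\beta\|x\|$, then $w_l-w_m\ge-2\beta$. Otherwise $x_l-x_m\le2\beta\|x\|$. So every product is at least $-8\beta\|x\|$.

Some point is at least $\|x\|/2$ from $u$. Pair it with $j$ if it is on the right and with $i$ if it is on the left. That product is at least $\|x\|/4$. The sum is therefore at least $\|x\|/(16n^2)-4\beta\|x\|$. □

To separate size from shape, define
$$\Psi(h,D,z)=\frac1h\sum_l\Big(\frac{e^{-hD_l}}{\sum_me^{-hD_m}}-\frac1n\Big)z_l.$$
This is holomorphic for bounded $D$ and small $h$, including $h=0$. Its derivative in $D$ along $w$ is $-\mathrm{Cov}_\pi(w,z)$, where $\pi_l\propto e^{-hD_l}$. If $X=h\xi$ and $D^i=(|\xi_i-\xi_l|)_l$, then $(Pz)_i=\bar z+h\Psi(h,D^i,z)$.

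**Lemma 6.** *Outside a null set, a flattening cluster can be numbered so that, for all $l$ and all large $t$, $\Delta x_l>0$ and $|\Delta Y_l|\le C\theta^t\Delta x_l$. Here $e$ is the vector in (6).*

*Proof. Step 1: two kinds of pairs.* Call a pair *aligned* if $|Y_i-Y_j|<\frac\beta2|x_i-x_j|$. By (3) and (6), every pair satisfies
$$|Y_i'-Y_j'|\le C\theta^t\delta\,d_{ij}.$$
Suppose $t$ is large and the pair is aligned with $x_i>x_j$. Lemma 5 applies to $w=\psi(\tau)$ and $u=\langle u_\tau,e\rangle$, since $\psi_i=1$ and $\psi_j=-1$. By (2), $x_i'-x_j'\ge c\,\delta\,d_{ij}$. So the pair stays aligned, keeps its order, has slope $O(\theta^t)$, and satisfies $d_{ij}/\delta\ge e^{-Ct}$. If every pair is eventually aligned, we are done.

Any other pair is unaligned at all large times. For it, $d_{ij}'/\delta'\le C\theta^td_{ij}/\delta$, so $d_{ij}/\delta\le e^{-ct^2}$ eventually. These pairs therefore divide the subjects into equivalence classes, which are ordered along $e$. There are at least two classes. We must show that the existence of a class $G$ with $|G|\ge2$ is a null event.

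*Step 2: countably many cases.* Fix a small $\varepsilon=\varepsilon(n,p)$, and replace $e$ by a nearby vector from a countable dense set. Choose $i_-$ and $i_+$ in the first and last classes. Put $h=x_{i_+}-x_{i_-}$ and $\xi=X/h$, with components $\xi^\parallel$ and $\xi^\perp$. For all $t\ge T$:

- $h\le\varepsilon$, $h'\ge c(n)h^2$, $\|\xi\|\le2$ and $\|\xi^\perp\|\le\varepsilon$;
- in $\xi$, the class $G$ has diameter at most $e^{-c_1t^2}$;
- in $\xi^\parallel$, each other subject stays on a fixed side of $G$, at distance at least $e^{-C_1t}$.

We may take $c_1,C_1$ rational and $T$ as large as we like. So there are countably many choices of all these parameters. Fix one, let $\mathcal A$ be the corresponding Borel set of configurations at time $T$, and put $\eta_t=e^{C_1t-c_1t^2}$. In the rest of the proof $c,C$ depend only on $n,p$.

*Step 3: comparing two orbits from $\mathcal A$.* At time $t$, join their values of $(h,\xi)$ by a segment, and let a dot denote the derivative along it. The bounds of Step 2 on $h$ and $\xi$ hold on the whole segment. Let $A$ and $A^\perp$ be the diameters of $\dot\xi^\parallel$ and $\dot\xi^\perp$ on $G$, and let $S=|\dot h|+\|\dot\xi\|$. Suppose that
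$$A>0,\qquad A^\perp\le\beta A/4,\qquad \eta_tS\le\varepsilon A.\tag{8}$$

Put $H_i=\Psi(h,D^i,\xi)$. For $i,j\in G$ we have $D^i-D^j=O(\eta_t)$. By smoothness of $\Psi$, almost everywhere on the segment,
$$\dot H_i-\dot H_j=\mathrm{Cov}_\pi(w,\xi)+O(\eta_tS),\qquad w=\dot D^j-\dot D^i,$$
where $\pi_l\propto e^{-hD^i_l}$. For $l\in G$, $|w_l|\le|\dot\xi_j-\dot\xi_l|+|\dot\xi_i-\dot\xi_l|$. For $l\notin G$, the unit vectors from $\xi_i$ and $\xi_j$ towards $\xi_l$ differ by $O(\eta_t)$, so
$$w_l=\Big\langle\frac{\xi_l-\xi_i}{|\xi_l-\xi_i|},\ \dot\xi_i-\dot\xi_j\Big\rangle+O(\eta_tS).$$
Thus $w=O(A)$, and the perpendicular part of $\dot H_i-\dot H_j$ is $O(\varepsilon A)$.

Now let $i$ and $j$ maximize and minimize $\dot\xi^\parallel$ on $G$. This choice is the same along the segment. Then $|w_l|\le A+2A^\perp$ on $G$, and $w_i=-w_j$. For small $\varepsilon$, Lemma 5 applies to $w/A$ and $\xi^\parallel$, with $u=\xi_i^\parallel$. So the parallel part of $\dot H_i-\dot H_j$ is at least $cA$.

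Integrate these bounds along the segment. Up to translation, $\xi'=H/\ell$, where $\ell=H^\parallel_{i_+}-H^\parallel_{i_-}=h'/h^2\in[c,C]$. The two values of $\ell$ differ by $O(S)$, and $H$ has diameter $O(\eta_t)$ on $G$. We obtain
$$A'\ge cA,\qquad (A^\perp)'\le C\varepsilon A,\qquad S'\le CS.$$
Since $\eta_{t+1}/\eta_t\to0$, condition (8) is reproduced when $\varepsilon$ is small and $T$ is large. If it holds at time $T$, then $A_t\ge c^{t-T}A_T$. This contradicts $A_t\le2e^{-c_1t^2}$.

But (8) does hold at time $T$ if the two configurations differ only by a displacement along $e$ of one member of $G\setminus\{i_-,i_+\}$. So $\mathcal A$ meets each line in a fixed direction at most once. By Fubini's theorem it is null. □

In an orthonormal frame whose first vector is close to $e$, we can now write
$$\Delta X_l=hq_l(1,s_l),\qquad h,q_l>0,\quad s_l\in R^{p-1}.$$
Put $\sigma=\max|s_l-s_m|$ and $\gamma=\sqrt{1+s_1\cdot s_1}$. We also allow complex values, keeping the dot product bilinear.

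**Lemma 7.** *For small $\varepsilon_1$, the matrix $M$ extends to the complex domain*
$$|h|<\varepsilon_1,\qquad |s_l|<\varepsilon_1,\qquad 0<|q_l|<3n,\qquad |\arg q_l|<1/2.$$
*There $M_{lm}=2\gamma hq_l\tilde B_{lm}$, where $\tilde B$ is holomorphic and $\tilde B=B+O(|h|+\sigma)$.*

*Proof.* For $i<j$, put $Q_{ij}=q_i+\dots+q_{j-1}$. Then $\xi_j-\xi_i=Q_{ij}(1,\bar s)$, where $\bar s=s_1+O(\sigma)$ by the condition on the arguments. So
$$D^i_j=Q_{ij}\sqrt{1+\bar s\cdot\bar s}=\gamma Q_{ij}(1+O(\sigma))$$
is holomorphic. For $j>l$,
$$D^l_j-D^{l+1}_j=\frac{q_l(1,s_l)\cdot(2\xi_j-\xi_l-\xi_{l+1})}{D^l_j+D^{l+1}_j}=\gamma q_l(1+O(\sigma)).$$
For $j\le l$ the sign is reversed. Finally,
$$M_{lm}/h=\Psi(h,D^{l+1},1_{>m})-\Psi(h,D^l,1_{>m})=\mathrm{Cov}(D^l-D^{l+1},1_{>m})+O(|hq_l|),$$
with uniform weights. Substitution gives the result. □

With the normalization $q_k=1$, one step is therefore
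$$h'=2\gamma h^2(\tilde Bq)_k,\qquad q_l'=q_l\frac{(\tilde Bq)_l}{(\tilde Bq)_k},\qquad s_l'=\frac{\sum_m\tilde B_{lm}q_ms_m}{(\tilde Bq)_l}.\tag{9}$$

**Lemma 8.** *Under the conclusion of Lemma 6, the relative gaps $q=\Delta x/\|x\|$ converge. The limit is supported on one index $k$, or on two indices $k,k+1$ with $q_{k+1}/q_k=k/(n-k-1)$.*

*Proof.* Lemma 7 gives $q_l'=\hat q_l(1+O(\theta^t))$. Since $\Phi$ is bounded, the right side of (5) is summable. Hence $q'-q\to0$, and at every limit point $Bq$ is constant on the support of $q$.

Set $(Bq)_0=(Bq)_n=0$. Direct calculation gives
$$(Bq)_{l-1}-2(Bq)_l+(Bq)_{l+1}=-q_l/n.$$
So $Bq$ is concave in $l$, strictly so on the support. It cannot have the same value at three support points. Each smaller support allows at most one limit point, because $B$ is positive definite. The limit set is thus finite, and $q'-q\to0$ forces convergence.

Suppose the support is $\{k,m\}$, and that an integer $l=ak+(1-a)m$ lies strictly between. Concavity gives $(Bq)_l\ge(Bq)_k^a(Bq)_m^{1-a}$ at all times. So $q_l/(q_k^aq_m^{1-a})$ is bounded away from zero, contradicting $q_l\to0$. The two indices are therefore adjacent, and solving $(Bq)_k=(Bq)_{k+1}$ gives the ratio. □

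**Lemma 9.** *The second case of Lemma 8 occurs only on a null set.*

*Proof.* Normalize $q_k=1$. Use the coordinates $h$, $s$, $y=\log q_{k+1}$, and $\zeta_l=\log q_l$ for $l\ne k,k+1$. Let $y^*$ be the limit of $y$. For any $\varepsilon>0$, in a suitable frame from a countable dense set, the orbit eventually stays in the convex set
$$0<h<\varepsilon,\qquad |s_l|<\varepsilon,\qquad |y-y^*|<\varepsilon,\qquad \zeta_l<\log\varepsilon.$$
On this set, Cauchy's estimates show that the derivatives of $\tilde B$ are $O(\varepsilon)$ in $y,\zeta$ and $O(1)$ in $h,s$. The limiting map for $y$ is
$$y\mapsto y+\log\frac{B_{k+1,k}+B_{k+1,k+1}e^y}{B_{kk}+B_{k,k+1}e^y}.$$
Its derivative $\mu$ at $y^*$ exceeds $1$, since $B_{kk}B_{k+1,k+1}>B_{k,k+1}^2$.

Take two orbits that stay in the set. Let $a$, $b$, $u$ be their maximal differences in $y$, in the $\zeta_l$, and in $h$ and the $s_l$, respectively. In (9), $s_l'$ is a convex combination of slopes of size at most $\varepsilon$. The mean value theorem gives
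$$a'\ge\mu a-C\varepsilon(a+b)-Cu,\qquad b'\le(1+C\varepsilon)b+C(a+u),\qquad u'\le u+C\varepsilon(a+b+u).$$

Choose $u_*$ small, then $b_*$ large, then $\varepsilon$ small. The conditions $u\le u_*a$ and $b\le b_*a$ then imply $a'\ge\frac{1+\mu}2a$, and they are reproduced. Since $a\le2\varepsilon$ forever, two distinct such orbits cannot start with a difference in $y$ alone. Fubini's theorem finishes the proof. □

In the remaining case one gap $g_k=\Delta x_k$ dominates. Put
$$\rho_l=\frac{B_{lk}}{B_{kk}}=\min\Big(\frac lk,\ \frac{n-l}{n-k}\Big).$$
By (9), $q_l'/q_l\to\rho_l<1$ for $l\ne k$, so these $q_l$ decay geometrically. Using (9) again, in a frame with first vector $e$, gives
$$q_l'=\rho_lq_l(1+O(\theta^t)),\qquad g_k'=2B_{kk}g_k^2(1+O(\theta^t)).$$
The first relation gives $q_l\sim c_l\rho_l^t$. The second says that $\log(2B_{kk}g_k)$ doubles at each step, up to $O(\theta^t)$. It therefore equals $2^t\log\vartheta+o(1)$ for some $\vartheta>0$, and $\vartheta<1$ because $g_k\to0$. We have proved our main theorem.

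**Theorem 2.** *Fix $N,p,r,\lambda$. For almost every data set, every flattening cluster of $n\ge2$ subjects can be numbered so that*
$$X_{l+1}^{(t)}-X_l^{(t)}=\frac{\lambda n^2}{2k(n-k)}\;\vartheta^{2^t}\,c_l\,\rho_l^{\,t}\,\big(e+o(1)\big),\qquad 1\le l<n,\tag{10}$$
*for some $k\in\{1,\dots,n-1\}$, $\vartheta\in(0,1)$, unit vector $e$, and constants $c_l>0$ with $c_k=1$. In particular, the centered and rescaled cluster converges to two points, carrying $k$ and $n-k$ subjects.*

## 6. Application to the Convex Hull

We use two classical facts.

- The matrix $B$ is the inverse of $n$ times the tridiagonal matrix with rows $(-1,2,-1)$, and so it is oscillatory: all its minors are nonnegative, and all minors of some power are positive (Gantmacher and Krein, 2002).
- Let $n>\nu\ge2$. If $n$ numbered points in $R^\nu$ give the same nonzero orientation to every increasing $(\nu+1)$-tuple, then their hull is a *cyclic polytope*. That is, it has the same faces as the hull of $n$ points on the curve $(u,u^2,\dots,u^\nu)$. In particular all $n$ points are vertices (Gale, 1963; Sturmfels, 1988).

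**Lemma 10.** *Let $2\le\nu\le\min(p,n-1)$ and $n\nmid\nu k$. Outside a null set, a cluster satisfying (10) has a frame in which, for all large $t$, the $\nu\times\nu$ minors of the first $\nu$ columns of $\Delta X^{(t)}$ are nonzero and have one sign.*

*Proof.* For index sets $I,I'$ of size $\nu$, write $\rho_I$ and $q_I$ for products over $I$, and $B_{II'}$ for minors.

*Step 1: a dominant index set.* A tie between two rates has the form $\rho_{k-a}=\rho_{k+b}$, with $a/k=b/(n-k)$. These rates occupy places $a+b$ and $a+b+1$ in decreasing order. If $a+b=\nu$, then $a=\nu k/n$, which is excluded. So a unique set $J$ maximizes $\rho_J$.

*Step 2: uniform estimates.* Normalize $q_k=1$. Let $U$ be the complex domain where $|h|<\varepsilon$, all $|s_l|<\varepsilon$, and
$$0<|q_l|<\varepsilon,\qquad |\arg q_l|<1/4\qquad(l\ne k).$$
Every orbit satisfying (10) enters $U$ in some frame from a countable dense set. Restart time there, and put $\chi=|h|+\sigma+\sum_{l\ne k}|q_l|$. By (9),
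$$q_l'=\rho_lq_l(1+O(\chi)),\qquad |h'|\le C\chi|h|,\qquad |s_l'-s_k|\le C\chi\sigma.$$
For small $\varepsilon$ this gives $\chi'\le\theta\chi$. The total changes of $s_k$ and of each $\arg q_l$ are $O(\varepsilon)$, so orbits from $U$ remain in the domain of Lemma 7. Uniformly on $U$,
$$q_l(t)=q_l(0)\rho_l^t(1+O(\varepsilon)),\qquad \tilde B(t)=B+O(\varepsilon e^{-ct^2}).\tag{11}$$

*Step 3: the dominant minor.* Let $\omega(0)$ be the vector of $\nu\times\nu$ minors in the first $\nu$ columns of the matrix with rows $q_l(1,s_l)$. Define
$$\omega_I(t+1)=\frac{q_I(t)}{q_J(t)}\sum_{I'}\frac{\tilde B_{II'}(t)}{B_{JJ}}\,\omega_{I'}(t).\tag{12}$$
For real data with $h>0$, the Cauchy–Binet formula shows that $\omega(t)$ is a positive multiple of the vector of minors in the lemma.

Put $m_t=\max_{I\ne J}|\omega_I(t)|$ and $K=\max_{I\ne J}|q_I(0)/q_J(0)|$, with empty maxima equal to zero. By (11),
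$$|\omega_J(t+1)-\omega_J(t)|\le Cm_t+C\varepsilon\theta^t|\omega_J(t)|,\qquad m_{t+1}\le CK\theta^t(|\omega_J(t)|+m_t).$$
Thus $|\omega_J|+Cm_t$ grows by a factor at most $1+O((\varepsilon+K)\theta^t)$ at step $t$. Hence $\omega(t)$ is bounded, and $\omega_J(t)$ converges locally uniformly to a holomorphic function $\Omega$ on $U$.

The same inequalities give $\Omega\ne0$ when $\varepsilon$, $K$ and $m_0/|\omega_J(0)|$ are small. To arrange this, take real slopes for which the $J$ minor is nonzero, and take $q_l=\rho_l^T$ with $T$ large. The real part of $U$ is connected, so $\Omega$ vanishes only on a null subset of it.

*Step 4: the other minors.* Take real data with $\Omega\ne0$, say $\Omega>0$. Let $\eta_t$ be the largest negative part of an entry of $\omega(t)$. Since $B_{II'}\ge0$, (11) and (12) give $\eta_{t+1}\le C\theta^t(\eta_t+e^{-ct^2})$ for large $t$. Therefore $\eta_t=O(e^{-ct^2})$, with a smaller $c$.

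Call $I$ *good* if, for some $C$, $\omega_I(t)\ge e^{-Ct}$ for all large $t$. The set $J$ is good. If $I'$ is good and $B_{II'}>0$, then
$$\omega_I(t+1)\ge\frac{q_I(t)}{q_J(t)}\big(c\,\omega_{I'}(t)-O(e^{-ct^2})\big),$$
so $I$ is good by (11). Some power of the matrix $(B_{II'})$ is positive, so every $I$ is good. □

For $i_0<\dots<i_\nu$, the determinant with rows $X_{i_1}-X_{i_0},\dots,X_{i_\nu}-X_{i_{\nu-1}}$, taken in the first $\nu$ coordinates, is a nonempty sum of these minors. So the projection of the cluster to those coordinates has a cyclic hull, and every subject is a vertex of the original hull.

If $n\le p+1$, Lemma 1 already shows that the subjects are affinely independent for almost all data. If $n>p+1$, we may use $\nu=p$ when $n\nmid pk$, and $\nu=2$ when $n\ne2k$. When $n=2k$ and $p\ge3$, we may use $\nu=3$. This gives our last theorem.

**Theorem 3.** *Let $p\ge2$. For almost every data set, every flattening cluster of $n\ge2$ subjects, with $k$ as in Theorem 2, has the following properties for all large $t$.*

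1. *If $n>p$ and $n\nmid pk$, its convex hull is a cyclic $p$-polytope with $n$ vertices.*
2. *Every subject is a vertex of the hull, except possibly when $p=2$ and $n=2k$.*

The divisibility condition is automatic when $n$ and $p$ are coprime. For instance, in $R^4$ with $n$ odd, every two subjects of such a cluster are eventually joined by an edge of the hull.

## 7. Conclusion

Chen and Shiu were led to SUP by iterated correlation matrices, which typically divide the data in two (Chen, 2002). Theorem 2 shows that SUP also performs a bisection, inside almost every flattening cluster. The division does not change the reported clusters. It takes place on the scale $\vartheta^{2^t}$, so in a computation the cluster must be recentered and rescaled to see it.

On the line, the description holds for almost all data with no further assumption. In higher dimensions we have not proved that almost every cluster flattens. By Theorem 1, what remains is to decide whether the aspect ratio can stay bounded away from zero on a set of positive measure. We have also not determined the face structure when $n$ divides $pk$, where two decay rates tie.
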